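\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opr}{\circ_R}
\newcommand{\Om}{\Omega}

\title{A Short Proof of the Cai--Potechin Theorem on the Singular Values of
Multi-Z-Shaped Graph Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Cai and Potechin on the
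$m$-layer Z-shaped graph matrix with an independent input matrix on each edge.
For suitable symmetric distributions $\Om^{(1)},\dots,\Om^{(m-1)}$ on the
slanted edges, the theorem identifies the limiting distribution of the
normalized singular values as
$\Om_{Z(m)}\opr\Om^{(1)}\opr\cdots\opr\Om^{(m-1)}$. Here $\Om_{Z(m)}$ is the
limit for $\pm1$ inputs, and $\opr$ is free multiplicative convolution
expressed in terms of singular values.

A parity argument shows that the leading terms of the trace are indexed by
chains of non-crossing partitions, and a textbook identity from free
probability sums these chains one layer at a time. No enumeration of
partitions and no earlier result on graph matrices is needed.

The proof also removes Carleman's condition from the theorem. We obtain almost
sure convergence whenever the slanted edges have symmetric distributions with
finite variance and the horizontal edges have distributions with mean $0$ and
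variance $1$.
\end{abstract}

\tableofcontents

\section{Introduction}

Graph matrices are random matrices whose entries are polynomials in a random
input, with a small graph prescribing the form of these polynomials. They are
a standard tool for proving sum of squares lower bounds (see \cite{AMP}). For
$\pm1$ inputs, the expected norm of the graph matrix of any fixed shape is now
known up to a constant factor \cite{XFQT}. In contrast, the limiting spectrum
is known only for a few families of shapes \cite{CP20,CP22,PX}.

One such family consists of the multi-Z shapes. Cai and Potechin found the
limiting moments of their singular values for $\pm1$ inputs in \cite{CP20}. In
\cite{CP22}, they showed that placing a symmetric distribution $\Om$ with
variance $1$ which satisfies Carleman's condition on a slanted edge mixes the
limit with $\Om$, through an operation which they call $\opr$. Their proof,
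which is the only one we know of, fills Sections 3--6 of \cite{CP22}, more
than fifty pages. It derives explicit formulas for the moments of the mixed
distribution by enumerating several new families of non-crossing partitions.
It then uses structure theorems from \cite{CP20} to show that these moments
and the moments of the graph matrix obey the same multi-parameter recurrence.
The passage from moments to distributions is only sketched.

In this paper, we prove the theorem without a closed formula for either side
and without the recurrence. The argument has three steps.
\begin{enumerate}
\item In the trace expansion, each horizontal edge of the shape traces out a
closed walk. As in Wigner's proof of the semicircle law \cite{Wig}, in a
leading term the $i$th walk goes around a tree, so it is described by a
non-crossing partition $\pi_i$.
\item The slanted edge between layers $i$ and $i+1$ contributes $0$ unless
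$\pi_i\le\pi_{i+1}$. The reason is that a walk which uses each edge an even
number of times ends where it began. If $\pi_i\le\pi_{i+1}$, the contribution
is a product over the parts of $\pi_{i+1}$.
\item Because of this product form, we can sum over $\pi_1,\pi_2,\dots$ in
turn, and each sum is an instance of the same standard identity for $\opr$.
\end{enumerate}
This handles bounded inputs. Truncation then handles all inputs with finite
variance.

Several of these ideas have appeared before. That each layer is non-crossing
and that $\pi_i\le\pi_{i+1}$ are among the properties of dominant constraint
graphs which Cai and Potechin use to obtain their recurrence (see
\cite[Section 6.3]{CP22}). Chains of non-crossing partitions were counted by
Edelman \cite{Ede}, and weighted sums over them are the convolutions of
multiplicative functions studied by Nica and Speicher \cite{NS97}. The closest
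work in method is on random tensor networks, where such chains were used by
Collins, Nechita, and \.Zyczkowski \cite{CNZ} and by Fitter, Loulidi, and
Nechita \cite{FLN}. In particular, the operation in our third step is the rule
for series composition in \cite{FLN}. Our contribution is the short exact
evaluation of a slanted edge in Lemma \ref{lem:spoke}, which allows this
method to be applied directly to multi-Z-shaped graph matrices.

\subsection{The \texorpdfstring{$\opr$}{o\_R} Operation}

To state the theorem, we first recall the operation $\opr$ from \cite{CP22}.

\begin{defn}
Given a square matrix $A$, let $\mu_A$ be the uniform distribution on its
singular values, counted with multiplicity, and let $F_A$ be the distribution
function of $\mu_A$. We say that random matrices $A_n$ have \emph{limiting
singular value distribution} $\Lambda$ if almost surely $\mu_{A_n}\to\Lambda$
weakly.
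\end{defn}

\begin{defn}\label{def:opr}
Let $\Om$ and $\Om'$ be distributions on $\mathbb R$. Let $D$, $D'$, and $R$
be independent $n\times n$ matrices, where $D$ and $D'$ are diagonal with
i.i.d.\ entries from $\Om$ and $\Om'$ respectively and $R$ is a Haar
distributed orthogonal matrix. Then $\Om\opr\Om'$ denotes the limiting
singular value distribution of $DRD'$.
\end{defn}

This limit always exists, and $\opr$ is commutative and associative (see
Proposition \ref{prop:opr}).

\begin{defn}
Let $Q$ be the \emph{quarter-circle distribution}, which has density
$\frac1\pi\sqrt{4-x^2}$ on $[0,2]$. We write $Q^{\circ m}$ for
$Q\opr\cdots\opr Q$ with $m$ factors.
\end{defn}

\subsection{Multi-Z-Shaped Graph Matrices}

The $m$-layer Z-shape has $m$ left vertices and $m$ right vertices. For
$i\in[m]$, the $i$th \emph{horizontal edge} joins left vertex $i$ to right
vertex $i$. For $i\in[m-1]$, the $i$th slanted edge, or \emph{spoke}, joins
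left vertex $i+1$ to right vertex $i$. Each edge is assigned a distribution on
$\mathbb R$. Throughout, $m$ and these distributions are fixed and
$n\to\infty$.

\begin{defn}
An \emph{input matrix} with distribution $\Om$ is a symmetric $n\times n$
matrix whose entries above the diagonal are i.i.d.\ with distribution $\Om$.
Its diagonal is never used.
\end{defn}

\begin{defn}\label{def:M}
Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_{m-1}$ be mutually independent input
matrices with the distributions of the horizontal edges and of the spokes
respectively. The \emph{normalized $m$-layer Z-shaped graph matrix} $M_n$ has
its rows and columns indexed by the $N=n!/(n-m)!$ tuples of $m$ distinct
elements of $[n]$. If the tuples $u$ and $v$ have no element in common then
\[
M_n(u,v)=n^{-m/2}\prod_{i=1}^{m}X_i(u_i,v_i)\prod_{i=1}^{m-1}Y_i(u_{i+1},v_i),
\]
and otherwise $M_n(u,v)=0$.
\end{defn}

We prove the theorem of Cai and Potechin in the following form.

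\begin{thm}\label{thm:main}
Let $m\ge1$. Suppose that the distribution of each horizontal edge has mean
$0$ and variance $1$, and that the distributions
$\Om^{(1)},\dots,\Om^{(m-1)}$ of the spokes are symmetric about $0$ and have
finite variance. Then $M_n$ has limiting singular value distribution
\begin{equation}\label{eq:Lambda}
\Lambda=Q^{\circ m}\opr\Om^{(1)}\opr\cdots\opr\Om^{(m-1)}.
\end{equation}
\end{thm}

The two main results of \cite{CP22} follow at once. Let $\Om_{\pm1}$ be the
uniform distribution on $\{-1,1\}$, and let $\Om_{Z(m)}$ be the limiting
singular value distribution of $M_n$ when every edge has distribution
$\Om_{\pm1}$.

\begin{cor}[Theorems 1.31 and 1.32 of \cite{CP22}]\label{cor:CP}
Let $s\le m-1$ and let $\Om^{(1)},\dots,\Om^{(s)}$ have variance $1$, have all
odd moments $0$, and satisfy Carleman's condition. If the first $s$ spokes
have these distributions and all other edges have distribution $\Om_{\pm1}$,
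then $M_n$ has limiting singular value distribution
$\Om_{Z(m)}\opr\Om^{(1)}\opr\cdots\opr\Om^{(s)}$. Moreover,
$\Om_{Z(m)}\opr\Om_{Z(m')}=\Om_{Z(m+m')}$ for all $m,m'\ge1$.
\end{cor}

\begin{proof}
Carleman's condition implies that each $\Om^{(i)}$ is determined by its
moments. Its reflection has the same moments, so it is symmetric and Theorem
\ref{thm:main} applies. Factors $\Om_{\pm1}$ can be deleted from
\eqref{eq:Lambda}, since a diagonal $\pm1$ matrix is orthogonal. In
particular, $\Om_{Z(m)}=Q^{\circ m}$, and both statements follow.
\end{proof}

\begin{rmk}
Definition \ref{def:M} is the model of \cite{CP22}. We do not treat the model
of \cite{CP20}, in which all edges share one $\pm1$ input matrix.
\end{rmk}

\begin{rmk}
On the way to their main results, Cai and Potechin prove a formula for the
moments of a product of two free random variables \cite[Theorem 1.8]{CP22}. We
do not need this formula, but we give a short proof of it in Appendix
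\ref{app:ab}.
\end{rmk}

\section{Preliminaries}

This section collects the standard results which we use. None of them concerns
graph matrices.

\subsection{Non-crossing Partitions}

The following notions are due to Kreweras \cite{Kre}; see
\cite[Lecture 9]{NS06}. We place the elements of $[k]$ in order around a
circle and read them modulo $k$.

\begin{defn}
A partition of $[k]$ is \emph{non-crossing} if no two distinct parts $B,B'$
have elements which occur in the order $B,B',B,B'$. The set of these
partitions is denoted by $NC(k)$, and $|\pi|$ is the number of parts of $\pi$.
We write $\pi\le\sigma$ if each part of $\sigma$ is a union of parts of $\pi$.
\end{defn}

\begin{defn}
Insert a new point $\bar t$ between $t$ and $t+1$ for each $t\in[k]$. The
\emph{Kreweras complement} $K(\pi)$ of $\pi\in NC(k)$ is the coarsest
partition of the new points whose union with $\pi$ is non-crossing. We drop
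the bars and view $K(\pi)$ as an element of $NC(k)$.
\end{defn}

The map $K$ is a bijection of $NC(k)$, and $|\pi|+|K(\pi)|=k+1$. Two new
points are in the same part of $K(\pi)$ exactly when the chord between them
cuts no part of $\pi$. In other words, for $s\ne t$,
\begin{equation}\label{eq:K}
s,t\text{ are in the same part of }K(\pi)
\iff
\text{the arc }\{s+1,\dots,t\}\text{ is a union of parts of }\pi.
\end{equation}
We use the same notions for a subset $B\subseteq[k]$ with its induced cyclic
order, and we write $\pi|_B$ for the restriction of $\pi$ to $B$. For
$\sigma\in NC(k)$, choosing $\pi\in NC(k)$ with $\pi\le\sigma$ amounts to
choosing $\pi|_B\in NC(B)$ separately for each part $B$ of $\sigma$.

\subsection{Perturbation and Concentration Inequalities}

For $N\times N$ matrices $A$ and $B$ with decreasingly ordered singular values
$s_j(A)$ and $s_j(B)$, we have \cite[Theorems A.37 and A.44]{BS}
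\begin{align}
\sum_{j=1}^N\bigl(s_j(A)-s_j(B)\bigr)^2&\le\|A-B\|_F^2,\label{eq:HW}\\
\sup_z|F_A(z)-F_B(z)|&\le\frac{\rank(A-B)}{N}.\label{eq:rank}
\end{align}
We also use McDiarmid's inequality \cite{McD}. It says that if $g$ is a
function of $n$ independent random arguments and changing any one argument
changes $g$ by at most $c$, then
$\Pr(|g-\E g|\ge\varepsilon)\le2\exp(-2\varepsilon^2/(nc^2))$.

\subsection{Results from Free Probability Theory}

Let $\mu$ be a compactly supported distribution with moments $m_j(\mu)$. For a
partition $\pi$, put $m_\pi(\mu)=\prod_{B\in\pi}m_{|B|}(\mu)$. The \emph{free
cumulants} $\kappa_j(\mu)$ are the unique numbers such that
$m_k(\mu)=\sum_{\pi\in NC(k)}\kappa_\pi(\mu)$ for all $k$, where
$\kappa_\pi(\mu)=\prod_{B\in\pi}\kappa_{|B|}(\mu)$.

Free multiplicative convolution $\boxtimes$ is a commutative and associative
operation on distributions on $[0,\infty)$. It preserves compact support, and
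its identity is the point mass $\delta_1$. We need three of its properties.

\begin{thm}\label{thm:free}
Let $\mu,\mu',\nu,\nu'$ be distributions on $[0,\infty)$.
\begin{enumerate}
\item \textup{(\cite[Theorem 14.4]{NS06})} If $\mu$ and $\nu$ have compact
support then
\[
m_k(\mu\boxtimes\nu)=\sum_{\pi\in NC(k)}\kappa_\pi(\mu)\,m_{K(\pi)}(\nu).
\]
\item \textup{(\cite{Voi91}; for orthogonal matrices, \cite{CS})} Let $A_n$
and $B_n$ be real positive semidefinite $n\times n$ matrices with uniformly
bounded norms whose eigenvalue distributions converge to $\mu$ and $\nu$. If
$R$ is Haar orthogonal then the eigenvalue distribution of
$A_n^{1/2}RB_nR^TA_n^{1/2}$ converges almost surely to $\mu\boxtimes\nu$.
\item \textup{(\cite[Section 4]{BV})} If $d$ is the supremum distance between
distribution functions then
$d(\mu\boxtimes\nu,\mu'\boxtimes\nu')\le d(\mu,\mu')+d(\nu,\nu')$.
\end{enumerate}
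\end{thm}

We now translate these facts into statements about $\opr$.

\begin{defn}
If $\xi$ has distribution $\Om$, let $\Om^2$ be the distribution of $\xi^2$.
We call $\Om$ \emph{bounded} if it has compact support. In this case, we write
$\Om_j=\E\,\xi^j$ and, for a partition $\pi$,
\[
\Om_\pi=m_\pi(\Om^2)=\prod_{B\in\pi}\Om_{2|B|}.
\]
\end{defn}

The following connection is pointed out in \cite[Section 1.2]{CP22}.

\begin{prop}\label{prop:opr}
For all $\Om$ and $\Om'$, the limit $\Om\opr\Om'$ exists and
$(\Om\opr\Om')^2=\Om^2\boxtimes(\Om')^2$.
\end{prop}

\begin{proof}
For bounded distributions, condition on $D$ and $D'$ and apply Theorem
\ref{thm:free}(2) to their squares. In general, replace by $0$ each entry of
$D$ and $D'$ whose absolute value exceeds $L$. Almost surely there are
$(p_L+o(1))n$ such entries, where $p_L$ is the total mass of $\Om$ and $\Om'$
outside $[-L,L]$. By \eqref{eq:rank}, this changes $F_{DRD'}$ by at most
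$p_L+o(1)$. By Theorem \ref{thm:free}(3), it changes the distribution function
of the claimed limit by at most $p_L$. Now let $L\to\infty$.
\end{proof}

\begin{prop}\label{prop:series}
If $\Om$ and $\Om'$ are bounded then for all $k\ge1$,
\[
(\Om\opr Q\opr\Om')_{2k}=\sum_{\pi\in NC(k)}\Om_\pi\,\Om'_{K(\pi)}.
\]
\end{prop}

\begin{proof}
The distribution $Q^2$ is the Marchenko--Pastur law, all of whose free
cumulants are $1$ \cite[Lecture 12]{NS06}. Since $K$ is a bijection, Theorem
\ref{thm:free}(1) gives $m_k(Q^2\boxtimes\Om^2)=\sum_{\pi\in NC(k)}\Om_\pi$
for all $k$. Thus $\kappa_j(Q^2\boxtimes\Om^2)=\Om_{2j}$. Now apply Theorem
\ref{thm:free}(1) to $Q^2\boxtimes\Om^2$ and $(\Om')^2$.
\end{proof}

\section{Special Case: Bounded Input Distributions}

In this section, we compute the limiting trace power moments of $M_n$ when the
inputs are bounded.

\begin{thm}\label{thm:bounded}
In the setting of Theorem \ref{thm:main}, suppose that the distributions of
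all edges are bounded. Then for all $k\ge1$,
\[
\lim_{n\to\infty}\frac1N\,\E\tr\bigl((M_nM_n^T)^k\bigr)=\Lambda_{2k}.
\]
\end{thm}

We first analyze a single edge of the shape and then combine the edges.

\subsection{The Contribution of a Single Edge}

\begin{defn}
For $x\in[n]^k$, let $\ker x$ be the partition of $[k]$ in which $s$ and $t$
share a part if and only if $x_s=x_t$. We say that $x,y\in[n]^k$ are
\emph{disjoint} if they have no value in common.
\end{defn}

\begin{defn}
For $x,y\in[n]^k$, let $W(x,y)$ be the closed walk
$x_1,y_1,x_2,y_2,\dots,x_k,y_k,x_1$. We only consider walks whose consecutive
vertices are distinct, and we treat their edges as undirected. For an input
matrix $Y$, the \emph{weight} of this walk is
\[
Y[x,y]=\prod_{t=1}^kY(x_t,y_t)\,Y(y_t,x_{t+1}).
\]
\end{defn}

The next lemma is the key step of the proof.

\begin{lemma}\label{lem:spoke}
Let $Y$ be an input matrix with a bounded distribution $\Om$, and let
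$\pi,\sigma\in NC(k)$. Let $x,y\in[n]^k$ be disjoint, with $\ker x=\sigma$ and
$\ker y=K(\pi)$.
\begin{enumerate}
\item If $\pi\not\le\sigma$ and $\Om$ is symmetric then $\E\,Y[x,y]=0$.
\item If $\pi\le\sigma$ then $\E\,Y[x,y]=\prod_{B\in\sigma}\Om_{K(\pi|_B)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, suppose that $\Om$ is symmetric and
$\E\,Y[x,y]\ne0$. Then $W(x,y)$ uses every edge an even number of times. Let
$s<t$ be in the same part of $\pi$, and consider the segment
\[
x_s,\ y_s,\ x_{s+1},\ \dots,\ y_{t-1},\ x_t
\]
of the walk. If $i\in\{s,\dots,t-1\}$ and $j\notin\{s,\dots,t-1\}$, then the
arc $\{i+1,\dots,j\}$ contains $t$ but not $s$, so $y_i\ne y_j$ by
\eqref{eq:K}. Hence the vertices $y_s,\dots,y_{t-1}$ are visited only inside
the segment. Every edge of the segment contains one of these vertices, so the
segment shares no edge with the rest of the walk. It follows that the segment
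itself uses every edge an even number of times. A walk with distinct endpoints
has odd degree at these endpoints, so $x_s=x_t$. This shows that
$\pi\le\sigma$.

For the second statement, let $t'$ be the element which follows $t$ cyclically
in its part of $\pi$, with $t'=t$ if this part is $\{t\}$. Since
$\pi\le\sigma$, we have $x_{t'}=x_t$. Since $\pi$ is non-crossing, the
elements strictly between $t$ and $t'$ (all other elements if $t'=t$) form a
possibly empty union of parts of $\pi$. Thus $y_{t'-1}=y_t$ by \eqref{eq:K}.
As $t\mapsto t'$ is a permutation of $[k]$,
\[
Y[x,y]=\prod_{t=1}^kY(x_t,y_t)\,Y(y_{t'-1},x_{t'})=\prod_{t=1}^kY(x_t,y_t)^2.
\]
Two indices give the same entry of $Y$ exactly when they share both a part of
$\sigma$ and a part of $K(\pi)$. Therefore
$\E\,Y[x,y]=\prod_{B\in\sigma}\Om_{K(\pi)|_B}$.

It remains to check that $K(\pi)|_B=K(\pi|_B)$. Let $s\ne t$ be in $B$. As
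$\sigma$ is non-crossing, every other part of $\sigma$ lies entirely inside or
entirely outside the arc $\{s+1,\dots,t\}$. So this arc is a union of parts of
$\pi$ if and only if its intersection with $B$ is a union of parts of
$\pi|_B$, and we conclude by \eqref{eq:K}.
\end{proof}

For the horizontal edges we use Wigner's classical argument.

\begin{lemma}\label{lem:wigner}
Let $X$ be an input matrix whose distribution is bounded and has mean $0$ and
variance $1$. If $\E\,X[x,y]\ne0$ then $W(x,y)$ visits at most $k+1$ vertices,
and if it visits exactly $k+1$ vertices then
\begin{equation}\label{eq:tree}
x\text{ and }y\text{ are disjoint},\qquad\ker x=\pi,\qquad\ker y=K(\pi)
\end{equation}
for some $\pi\in NC(k)$. Conversely, if \eqref{eq:tree} holds then $W(x,y)$
visits $k+1$ vertices and $\E\,X[x,y]=1$.
\end{lemma}

\begin{proof}
If $\E\,X[x,y]\ne0$ then each edge of the walk is used at least twice. These
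edges form a connected graph with at most $k$ edges, and hence with at most
$k+1$ vertices. If it has $k+1$ vertices then it is a tree and each edge is
used exactly twice. A tree is bipartite, so $x$ and $y$ are disjoint. The walk
cannot visit two distinct vertices in the order $p,q,p,q$, as it would then
use an edge separating $p$ from $q$ more than twice. Thus $\ker x$ and
$\ker y$ together form a non-crossing partition of $1,\bar1,\dots,k,\bar k$.
This means that $\pi=\ker x$ is non-crossing and $\ker y\le K(\pi)$. Both
$\ker y$ and $K(\pi)$ have $k+1-|\pi|$ parts, so they are equal.

Conversely, under \eqref{eq:tree} the walk visits $|\pi|+|K(\pi)|=k+1$
vertices. Apply Lemma \ref{lem:spoke}(2) with $\sigma=\pi$. Each $K(\pi|_B)$
consists of singletons, so $\E\,X[x,y]=1$.
\end{proof}

\subsection{Summing over the Layers}

We can now compute the trace.

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
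Expand the trace as a sum over rows $u^1,\dots,u^k$ and columns
$v^1,\dots,v^k$ such that each $v^t$ has no element in common with $u^t$ or
$u^{t+1}$. Collect the $i$th coordinates into the sequences
$x^i=(u^1_i,\dots,u^k_i)$ and $y^i=(v^1_i,\dots,v^k_i)$. Since the input
matrices are independent,
\[
\frac1N\,\E\tr\bigl((M_nM_n^T)^k\bigr)
=\frac1{Nn^{mk}}\sum\ \prod_{i=1}^m\E\,X_i[x^i,y^i]\
\prod_{i=1}^{m-1}\E\,Y_i[x^{i+1},y^i].
\]
The terms are uniformly bounded and $Nn^{mk}\sim n^{m(k+1)}$. We may therefore
discard the $O(n^{m(k+1)-1})$ terms which involve fewer than $m(k+1)$ distinct
elements of $[n]$.

Consider a remaining nonzero term. By Lemma \ref{lem:wigner}, each of the $m$
walks $W(x^i,y^i)$ visits at most $k+1$ vertices. So each visits exactly $k+1$
vertices and no two of them share a vertex. By Lemma \ref{lem:wigner} again,
the $2m$ sequences $x^i,y^i$ are pairwise disjoint, and $\ker x^i=\pi_i$ and
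$\ker y^i=K(\pi_i)$ for some $\pi_1,\dots,\pi_m\in NC(k)$. Conversely, given
$\pi_1,\dots,\pi_m$, there are $(1+o(1))n^{m(k+1)}$ choices of pairwise
disjoint sequences with these kernels. By disjointness, all of them occur in
the sum. Evaluating these terms with Lemmas \ref{lem:spoke} and
\ref{lem:wigner}, we get
\begin{equation}\label{eq:chains}
\lim_{n\to\infty}\frac1N\,\E\tr\bigl((M_nM_n^T)^k\bigr)
=\sum_{\pi_1\le\dots\le\pi_m}\ \prod_{i=1}^{m-1}\
\prod_{B\in\pi_{i+1}}\Om^{(i)}_{K(\pi_i|_B)}.
\end{equation}

We now sum over $\pi_1,\dots,\pi_m$ in this order. Let $\Gamma^{(1)}=\delta_1$
and $\Gamma^{(i+1)}=\Gamma^{(i)}\opr Q\opr\Om^{(i)}$. For each
$\sigma\in NC(k)$, applying Proposition \ref{prop:series} to each part of
$\sigma$ gives
\begin{equation}\label{eq:step}
\sum_{\pi\le\sigma}\Gamma^{(i)}_\pi\prod_{B\in\sigma}\Om^{(i)}_{K(\pi|_B)}
=\prod_{B\in\sigma}\ \sum_{\rho\in NC(B)}\Gamma^{(i)}_\rho\,\Om^{(i)}_{K(\rho)}
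=\prod_{B\in\sigma}\Gamma^{(i+1)}_{2|B|}
=\Gamma^{(i+1)}_\sigma.
\end{equation}
Insert the factor $\Gamma^{(1)}_{\pi_1}=1$ into \eqref{eq:chains} and apply
\eqref{eq:step} for $i=1,\dots,m-1$. By Proposition \ref{prop:series} with
$\Om'=\delta_1$, what remains is
\[
\sum_{\pi_m\in NC(k)}\Gamma^{(m)}_{\pi_m}
=\bigl(\Gamma^{(m)}\opr Q\bigr)_{2k}=\Lambda_{2k}.\qedhere
\]
\end{proof}

\begin{eg}
Let $m=k=2$ and let the spoke have distribution $\Om$. In \eqref{eq:chains},
each of the two chains with $\pi_1=\pi_2$ contributes $\Om_2\Om_2$, and the
chain $\{\{1\},\{2\}\}\le\{\{1,2\}\}$ contributes $\Om_4$. If $\Om$ has
variance $1$, the limiting fourth moment is $2+\Om_4$, which is $3$ for $\pm1$
inputs.
\end{eg}

\section{General Case: Input Distributions with Finite Variance}

In this section, we deduce Theorem \ref{thm:main} from Theorem
\ref{thm:bounded} by two standard techniques. The first is truncation, as in
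\cite{BS}. The second is the combination of a rank bound with McDiarmid's
inequality, as used by Guntuboyina and Leeb \cite{GL}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that $\E\mu_{M_n}\to\Lambda$ weakly. If all inputs are bounded
then so is $\Lambda$, and this follows from Theorem \ref{thm:bounded} by the
method of moments, applied to the squared singular values.

In general, take $L$ large and replace each input entry $\xi$ by
$\xi\mathbf 1_{|\xi|\le L}$. On the horizontal edges, also recenter and
rescale so that the mean is $0$ and the variance is $1$. The spokes remain
symmetric. Let $M_{n,L}$ and $\Lambda^{[L]}$ be the resulting graph matrix and
the resulting distribution \eqref{eq:Lambda}. By the bounded case,
$\E\mu_{M_{n,L}}\to\Lambda^{[L]}$ as $n\to\infty$. By Proposition
\ref{prop:opr} and Theorem \ref{thm:free}(3), $\Lambda^{[L]}\to\Lambda$ as
$L\to\infty$.

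Apart from its fixed zero entries, each entry of $n^{m/2}M_n$ is a product of
$2m-1$ independent input entries. The modified factors converge in mean square
to the original ones as $L\to\infty$. By independence, the root mean square
distance $\varepsilon_L$ between the two products tends to $0$. It does not
depend on $n$ or on the entry. By \eqref{eq:HW} and the Cauchy--Schwarz
inequality, for every bounded $1$-Lipschitz function $f$,
\[
\left|\E\int f\,d\mu_{M_n}-\E\int f\,d\mu_{M_{n,L}}\right|
\le\left(\frac1N\,\E\|M_n-M_{n,L}\|_F^2\right)^{1/2}
\le\left(\frac{N}{n^m}\right)^{1/2}\varepsilon_L\le\varepsilon_L.
\]
Letting $n\to\infty$ and then $L\to\infty$ gives $\E\mu_{M_n}\to\Lambda$.

We now show almost sure convergence. Divide the input entries into $n$
independent groups, where group $j$ consists of the entries in positions
$(a,j)$ with $a<j$ of all the input matrices. Changing group $j$ affects
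$M_n(u,v)$ only if $j$ occurs in $u$ or in $v$. Exactly $mN/n$ tuples contain
$j$, so $M_n$ changes by a matrix of rank at most $2mN/n$. By \eqref{eq:rank},
$F_{M_n}(z)$ changes by at most $2m/n$. McDiarmid's inequality gives
\[
\Pr\bigl(|F_{M_n}(z)-\E F_{M_n}(z)|\ge\varepsilon\bigr)
\le2e^{-n\varepsilon^2/(2m^2)}
\]
for all $z$ and all $\varepsilon>0$. By the Borel--Cantelli lemma, almost
surely $F_{M_n}(z)\to\Lambda((-\infty,z])$ for all $z$ in a countable dense
set of continuity points of $\Lambda$. Hence $\mu_{M_n}\to\Lambda$ weakly,
almost surely.
\end{proof}

\appendix

\section{The Moments of a Free Product via Lagrange Inversion}\label{app:ab}

Here we derive the moment formula of Cai and Potechin from Voiculescu's
$S$-transform. This appendix is not used elsewhere in the paper.

\begin{defn}
Let $a$ be an element of a non-commutative probability space
$(\mathcal A,\varphi)$ and let $\psi_a(z)=\sum_{j\ge1}\varphi(a^j)z^j$. For
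$1\le A\le k$, define
\[
c_{k,A}(a)=\frac1A\,[z^k]\,\psi_a(z)^A
=\sum_{\alpha}\frac{(A-1)!}{\alpha_1!\cdots\alpha_k!}
\prod_{j=1}^k\varphi(a^j)^{\alpha_j},
\]
where the sum is over $\alpha\in\mathbb Z_{\ge0}^k$ with $\sum_j\alpha_j=A$
and $\sum_jj\alpha_j=k$.
\end{defn}

\begin{thm}[Theorem 1.8 of \cite{CP22}]
If $a,b\in\mathcal A$ are freely independent then for all $k\ge1$,
\[
\varphi\bigl((ab)^k\bigr)
=k\sum_{A,B=1}^k(-1)^{A+B-k-1}\binom{A+B-2}{k-1}\,c_{k,A}(a)\,c_{k,B}(b).
\]
\end{thm}

\begin{proof}
If we replace $a$ and $b$ by $a+\varepsilon$ and $b+\varepsilon$, both sides
become polynomials in $\varepsilon$. So we may assume that $\varphi(a)$ and
$\varphi(b)$ are nonzero. Then $\psi_a,\psi_b,\psi_{ab}$ have compositional
inverses $\chi_a,\chi_b,\chi_{ab}$. The multiplicativity of the $S$-transform
\cite[Lecture 18]{NS06} states that
\[
\chi_{ab}(w)=\frac{1+w}{w}\,\chi_a(w)\,\chi_b(w).
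\]
The Lagrange inversion formula \cite[Theorem 5.4.2]{Sta} states that if $\psi$
and $\chi$ are compositional inverses, then
$k\,[z^k]\psi(z)^A=A\,[w^{-A}]\chi(w)^{-k}$ for $k,A\ge1$. Applying it to
$\psi_{ab}$ with $A=1$, we get
\begin{align*}
k\,\varphi\bigl((ab)^k\bigr)
&=[w^{-1}]\ w^k(1+w)^{-k}\chi_a^{-k}\chi_b^{-k}\\
&=\sum_{A,B\le k}\bigl([w^{A+B-k-1}](1+w)^{-k}\bigr)
\bigl([w^{-A}]\chi_a^{-k}\bigr)\bigl([w^{-B}]\chi_b^{-k}\bigr).
\end{align*}
The first factor vanishes unless $A+B\ge k+1$, which forces $A,B\ge1$. For
$A,B\ge1$ it equals $(-1)^{A+B-k-1}\binom{A+B-2}{k-1}$. By Lagrange inversion,
the other two factors are $k\,c_{k,A}(a)$ and $k\,c_{k,B}(b)$. Dividing by $k$
completes the proof.
\end{proof}

\end{document}
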